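\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\title{Adaptive Momentum and Cubic Damping without Linear Friction:\\ Sharp Step Sizes and Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimizers iKFAD and CD generate friction from the kinetic energy of each parameter and are usually run with little or no linear friction $\gamma$. Existing guarantees for their discretizations require $\gamma>0$, strong convexity, and a step size that depends on the initial condition. We remove all three restrictions. For objectives with Lipschitz first and third derivatives that satisfy the Polyak--\L{}ojasiewicz inequality, we prove upper and lower bounds on the energy of both splitting schemes that hold uniformly down to $\gamma=0$, where the energy decays exactly like $1/n$. For CD, the gradients tend to zero even without the Polyak--\L{}ojasiewicz inequality, and we determine the largest admissible step size up to an absolute constant, including its dependence on the dimension. The smoothness assumption is sharp: at $\gamma=0$, both schemes can cycle at arbitrarily small step sizes on a strongly convex function whose third derivative is H\"older continuous of every order below one.
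\end{abstract}

\section{Introduction}

Momentum methods minimize a loss by draining energy from a mechanical system, and the friction law governs both their stability and their speed. Karoni, Rajpal, Leimkuhler and Stoltz \cite{KRLS} proposed to let the kinetic energy of each parameter set its own friction. Their Individual Kinetic Friction Adaptive Descent (iKFAD) is based on the dynamics
\begin{equation}\label{eq:ode-ikfad}
\dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p-\xi\star p,\qquad \dot\xi=\frac{[p]^2}{\rho}-\alpha\xi,
\end{equation}
and their cubically damped method (CD) on
\begin{equation}\label{eq:ode-cd}
\dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p-c[p]^3 .
\end{equation}
Here $x,p,\xi\in\R^d$ and $\alpha,\rho,c>0$, while $\star$ and $[\cdot]^j$ denote element-wise products and powers. Both methods were found to be competitive with Adam on transformer benchmarks.

The main guarantee for the iKFAD algorithm is \cite[Theorem 2]{KRLS}. It states that if $0<m\le\nabla^2f\le M$ and $\gamma>0$, then the iterates converge exponentially for all step sizes below an unspecified threshold. The threshold and the rate depend on $\gamma$ and on the size of the initial condition. A similar result holds for an Euler discretization of CD \cite[Theorem 4]{KRLS}. These theorems draw the dissipation of the momenta from the term $-\gamma p$, whereas the experiments of \cite{KRLS} lead to the recommendation $\gamma=0$. Rajpal and Leimkuhler \cite{RL} have since treated $\gamma=0$ for strongly convex objectives, but only in continuous time.

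In this work we analyze the discrete algorithms for all $\gamma\ge0$. Let $M$ and $K$ be Lipschitz constants of $\nabla f$ and $\nabla^3f$, and put $c=1/(\alpha\rho)$ in the case of iKFAD. The relevant scale for the step size $h$ turns out to be
\begin{equation}\label{eq:hstar}
h_*=\min\left\{\frac1{\sqrt M},\ \max\left\{\frac\gamma M,\ \Big(\frac{c}{dK}\Big)^{1/3}\right\}\right\}.
\end{equation}
Under the Polyak--\L{}ojasiewicz (PL) inequality, and for $h$ below a multiple of $h_*$ that does not depend on the initial condition, we show that the energy at time $t=nh$ decays like $\rme^{-\kappa\gamma t}/(1+t)$. We also prove a lower bound of the same form. For CD the multiple is an absolute constant, and the gradients tend to zero without the PL inequality. Conversely, both schemes can fail on strongly convex functions once $h$ exceeds a larger absolute multiple of $h_*$.

\section{Methodology}

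We study the splitting schemes of \cite[Appendix B]{KRLS}, writing $h$ for the step size denoted there by $\delta t$. Both have the form
\begin{equation}\label{eq:scheme}
p_{n+1}=\beta_n\star p_n-h\nabla f(x_n),\qquad x_{n+1}=x_n+hp_{n+1},
\end{equation}
where, for $1\le i\le d$,
\begin{align}
\text{iKFAD:}\quad&\beta_{n,i}=\rme^{-(\gamma+\xi_{n,i})h},\qquad
\xi_{n+1,i}=\rme^{-\alpha h}\Big(\xi_{n,i}^2+\frac{1-\rme^{-2h\xi_{n,i}}}{\rho}\,p_{n,i}^2\Big)^{1/2},\label{eq:ikfad}\\
\text{CD:}\quad&\beta_{n,i}=\rme^{-\gamma h}\big(1+2chp_{n,i}^2\big)^{-1/2}.\label{eq:cd}
\end{align}
The scheme \eqref{eq:ikfad} is the subject of \cite[Theorem 2]{KRLS}. The scheme \eqref{eq:cd} is the CD algorithm proposed in that paper, which was replaced there by an Euler scheme for the analysis. The Euler scheme is of no use at $\gamma=0$: its linearization at a nondegenerate minimum has eigenvalues $1\pm\mathrm{i}h\sqrt\lambda$, where $\lambda$ ranges over the eigenvalues of the Hessian.

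We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, $t_n=nh$, and
\[
E(x,p)=f(x)-\inf f+\tfrac12|p|^2,\qquad E_n=E(x_n,p_n).
\]

\begin{assumption}\label{as:smooth}
The function $f\in C^2(\R^d)$ is bounded below and $\|\nabla^2f\|\le M$. A constant $K\in(0,\infty]$ is given. If $K<\infty$, then $f\in C^3$ and $\nabla^3f$ is $K$-Lipschitz in operator norm.
\end{assumption}

The choice $K=\infty$ imposes no regularity beyond that of \cite{KRLS}, and then $h_*=\min\{M^{-1/2},\gamma/M\}$.

\begin{assumption}[PL inequality]\label{as:pl}
There is $m\in(0,M]$ such that $|\nabla f|^2\ge2m(f-\inf f)$.
\end{assumption}

This holds for $m$-strongly convex functions, but it requires neither convexity nor uniqueness of the minimizer.

The difficulty at $\gamma=0$ is specific to discrete time. When $p$ is small, one step of cubic damping removes an amount of energy of order $h|p|^4$. The discretization error in the energy is quadratic in $(p,\nabla f)$, and it is still cubic after the usual correction $-\frac h2p\cdot\nabla f$. For any fixed $h$, the error therefore exceeds the dissipation near a minimum.

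Our main tool is a modified energy whose change in one undamped step is at most a constant times
\[
\min\{h^2Ms^2,\ h^4Ks^4\},\qquad s=|p|+h|\nabla f(x)|,
\]
at every point of phase space. Comparing these two terms with the dissipation $h(\gamma s^2+cs^4/d)$ suggests \eqref{eq:hstar}. Two further arguments turn this comparison into a proof. For iKFAD, the friction $\xi_i$ can lag far behind $p_i^2$. It then grows quickly, so we can count such steps using $\sum_i\log\xi_i$. For CD, the damping step need not decrease the modified energy. We show that it does so after summation in time, by separating low and high temporal frequencies.

\section{Related Work}

Adaptive friction was introduced as an optimization device in \cite{FAD}, with a single friction variable. Its authors point out that their convergence proof needs $\gamma>0$ and gives a rate that depends on the initial condition. Rajpal and Leimkuhler \cite[Theorem 3]{RL} obtain two-sided bounds of order $1/t$ at $\gamma=0$ for a rank-one version of \eqref{eq:ode-ikfad} with strongly convex $f$, and note that these carry over to \eqref{eq:ode-ikfad} itself. They leave the discrete-time, stochastic-gradient setting open. We treat discrete time with exact gradients. For continuous dynamics with degenerate damping, such as \eqref{eq:ode-cd}, see \cite{HJ,ABC}. We take from that literature the idea of adding a weighted cross term $\nabla f\cdot p$ to the energy. Linear convergence of the heavy-ball method under the PL inequality, with momentum bounded away from one, is proved in \cite{DKP,WLWH}.

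Modified energies come from backward error analysis \cite{HLW}. They have been applied to dissipative systems in \cite{MS,FJV}, and to the heavy-ball method in \cite{Orv,Verlet}. The usual construction truncates an expansion in $h$. Because our dissipation is quartic, we truncate in the amplitude $s$ and keep all powers of $h^2\nabla^2f$. The total derivative identity \eqref{eq:Qder} behind the construction is of the kind used for symmetric multistep methods in \cite{HL}. The link between the heavy-ball energy and the error of the trapezoidal rule is also used in \cite{MT}.

Our estimate of a monotone nonlinearity against a convolution in time is the argument of Zames and Falb \cite{ZF}. Our counterexamples adapt the polygonal heavy-ball cycles of Goujaud, Taylor and Dieuleveut \cite{GTD} to state-dependent friction.

\section{Theoretical Results}

We first give the convergence results for iKFAD and CD, and then show that their hypotheses are sharp. Throughout, $\Gamma>0$ is an arbitrary upper bound for $\gamma$, and $L\ge1$ is arbitrary.

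\subsection{iKFAD Convergence Analysis}

\begin{theorem}\label{thm:ikfad}
Let Assumptions \ref{as:smooth} and \ref{as:pl} hold. There exist $\theta,\kappa,\kappa'>0$, depending only on $(d,m,M,\alpha,\rho,\Gamma)$, with the following property. Let $\gamma\in[0,\Gamma]$ and $0<h\le\theta h_*$. For every initial condition with $E_0\le L$ and $\xi_0\in[1/L,L]^d$, the iKFAD iterates satisfy, for all $n\ge0$,
\begin{equation}\label{eq:main}
\frac1C\,\frac{E_0\,\rme^{-\kappa'\gamma t_n}}{1+E_0t_n}\ \le\ E_n\ \le\ C\,\frac{E_0\,\rme^{-\kappa\gamma t_n}}{1+E_0t_n},
\end{equation}
and $|\xi_n|\le C\rme^{-\kappa\gamma t_n}/(1+t_n)$. The constant $C$ depends only on the parameters above, on $L$, and on a positive lower bound for $h_*$. In particular it is independent of $h$, and also of $\gamma$ when $K<\infty$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:ikfad}.
\end{proof}

For $K=\infty$ and $\gamma>0$, we recover the exponential convergence of \cite[Theorem 2]{KRLS} without convexity, with a step size and a rate that do not depend on $L$. For $K<\infty$, one step size serves all $\gamma\in[0,\Gamma]$. At $\gamma=0$, every trajectory with $E_0>0$ then has energy of exact order $1/(nh)$.

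The positivity of $\xi_0$ is necessary for this, because \eqref{eq:ikfad} keeps a zero entry of $\xi$ at zero, and that coordinate is undamped when $\gamma=0$. Remark \ref{rem:zero} covers zero entries when $\gamma>0$.

\subsection{CD Convergence Analysis}

The first result for CD makes no geometric assumption on the objective.

\begin{theorem}\label{thm:cd}
There is an absolute constant $\theta_0>0$ with the following property. Let Assumption \ref{as:smooth} hold, and let $\gamma\ge0$ and $0<h\le\theta_0h_*$. For every initial condition, the CD iterates satisfy
\begin{equation}\label{eq:cd-energy}
\sup_{n\ge0}E_n\le2E_0,\qquad \sum_{n\ge0}\sum_{i=1}^d(1-\beta_{n,i})\,p_{n,i}^2\le6E_0 ,
\end{equation}
and $p_n\to0$, $\nabla f(x_n)\to0$. If $\gamma\le\Gamma$ and $E_0\le L$, then for $n\ge1$
\begin{equation}\label{eq:cd-grad}
\frac1n\sum_{j<n}|\nabla f(x_j)|^2\le C\big(t_n^{-1}+t_n^{-1/2}\big),\qquad C=C(d,M,c,\Gamma,L).
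\end{equation}
\end{theorem}

\begin{proof}
See Appendices \ref{app:cd-energy} and \ref{app:cd-rates}.
\end{proof}

\begin{theorem}\label{thm:cd-pl}
Let Assumptions \ref{as:smooth} and \ref{as:pl} hold, and let $\gamma\in[0,\Gamma]$, $0<h\le\theta_0h_*$ and $E_0\le L$. Then the CD iterates satisfy \eqref{eq:main}. The constants $\kappa,\kappa'$ depend only on $(d,m,M,c,\Gamma)$, and $C$ depends in addition on $L$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:cd-rates}.
\end{proof}

\subsection{Optimality of the Step Size and of the Regularity}

\begin{theorem}\label{thm:step}
There is an absolute constant $\Theta$ with the following property. Consider either scheme, and let $d\ge2$, $M>0$, $K\in(0,\infty]$, $\gamma\ge0$ and $h>0$ satisfy $h\ge\Theta h_*$. Then there exist $f\in C^\infty(\R^d)$ satisfying Assumption \ref{as:smooth} and $\nabla^2f\ge M/8$, and an initial condition (with positive $\xi_0$ for iKFAD), such that $\inf_n|\nabla f(x_n)|>0$.
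\end{theorem}

\begin{proof}
See Appendix \ref{app:cycles}.
\end{proof}

By Theorems \ref{thm:cd} and \ref{thm:step}, $h_*$ is the critical step size of CD up to an absolute constant, in both the nonconvex and the strongly convex class. For iKFAD, the dependence on $\gamma$ and $K$ in Theorem \ref{thm:ikfad} is optimal when $m\le M/8$. The last result shows that, at $\gamma=0$, slightly less regularity can leave no admissible interval of step sizes, even for a fixed objective.

\begin{theorem}\label{thm:reg}
Consider either scheme with $d\ge2$ and $\gamma=0$. There exists $f\in C^3(\R^d)$ with $\frac12\le\nabla^2f\le\frac32$, whose third derivative is H\"older continuous of every order less than one, with the following property. For every step size $h=2\sin(\pi/N)$, $N\ge3$, the scheme has nonconstant periodic orbits in every neighborhood of the equilibrium. For iKFAD, all entries of $\xi_n$ are positive on these orbits.
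\end{theorem}

\begin{proof}
See Appendix \ref{app:cycles}.
\end{proof}

The continuous-time result of \cite{RL}, which needs only $f\in C^2$, thus fails for these discretizations under its original hypotheses.

\section{Conclusion}

Friction generated by the kinetic energy is enough to make the explicit iKFAD and CD schemes converge with a fixed step size. Under the PL inequality, the nonlinear friction contributes a factor $1/t$ to the decay of the energy, and the linear friction contributes an exponential factor. Without linear friction, the step size is limited by the fourth derivative of the objective, and a Lipschitz third derivative is the exact regularity threshold on the H\"older scale.

\paragraph{Limitations and Future Work.}
Our results concern exact gradients, and we have not optimized the constants $\theta$, $\theta_0$ and $\Theta$. For iKFAD we use the PL inequality, and we do not determine the best dependence of $\theta$ on the remaining parameters. We do not treat CADAM, the third optimizer of \cite{KRLS}, or the rank-one scheme of \cite{RL}.

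\appendix

\section{Energy Estimates}\label{app:energy}

\subsection{Notation and Elementary Inequalities}

In Appendices \ref{app:energy}--\ref{app:cd} we normalize $\inf f=0$, so that $|\nabla f|^2\le2Mf$. We put
\[
\eps=h^2M,\quad k=h^4K,\quad g_n=\nabla f(x_n),\quad q_n=\beta_n\star p_n,\quad w_n=p_n-q_n,\quad D_n=w_n\cdot p_n,
\]
and assume $\eps\le1/8$. The symbol $\Delta$ denotes the increment from step $n$ to step $n+1$, and we often omit the index $n$. By \eqref{eq:scheme}, $E_{n+1}=0$ if and only if $E_n=0$, so in estimates of the energy we may assume that all $E_n$ are positive. We have $|g\cdot p|\le\sqrt M\,E$ and, since $0<\beta_{n,i}\le1$,
\[
|w|^2\le D\le|p|^2-|q|^2\le2D .
\]

Taylor's formula and the relation $q_n=p_{n+1}+hg_n$ give
\begin{equation}\label{eq:dE}
\Big|\Delta E+\frac{|p|^2-|q|^2}2+\frac{h^2}2|g|^2\Big|\le\frac\eps2|p_{n+1}|^2\le\eps\big(|p|^2+h^2|g|^2\big).
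\end{equation}
In particular,
\begin{equation}\label{eq:dE2}
-D-2\eps E\le\Delta E\le2\eps E .
\end{equation}
From $\Delta(g\cdot p)=(\Delta g)\cdot p_{n+1}-g\cdot w-h|g|^2$ and Young's inequality we obtain
\begin{equation}\label{eq:cross}
\Delta(g\cdot p)\le-\frac h4|g|^2+2hM|p|^2+\frac{|w|^2}{2h}.
\end{equation}
For iKFAD, the bound $1-\rme^{-2h\xi_i}\le2h\xi_i$ yields
\begin{equation}\label{eq:xi}
\rme^{-\alpha h}\xi_{n,i}\le\xi_{n+1,i}\le\rme^{-\alpha h}\big(\xi_{n,i}+hp_{n,i}^2/\rho\big).
\end{equation}

Next, define for $s\ge0$
\[
\mu(s)=\min\{\eps s^2,ks^4\},\qquad\omega(s)=\min\{\eps,\sqrt{\eps k}\,s\},
\]
where only the first entries are kept if $K=\infty$. Note that $s\,\omega(s)=\sqrt{\eps\mu(s)}$. If $h\le\theta h_*$ with $\theta\le1$, then $\eps\le\theta^2$, and either $\eps\le\theta\gamma h$ or $k\le\theta ch/d$. Therefore
\begin{equation}\label{eq:mu}
\mu(s)\le\theta\min\big\{s^2,\ \max\{\gamma hs^2,\ chs^4/d\}\big\}.
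\end{equation}

We use the scaled derivatives $u=h\nabla f$, $A=h^2\nabla^2f$ and, if $K<\infty$, $T=h^3\nabla^3f$. They satisfy $|u|^2\le2\eps f$ and $\|A\|\le\eps$. Applying $\|A(x+hv)-A(x)-T(x)[v]\|\le k|v|^2/2$ with $|v|=2\sqrt{\eps/k}$ shows that $\|T\|\le2\sqrt{\eps k}$. Hence, for all $K\in(0,\infty]$,
\begin{equation}\label{eq:taylor}
\|A(x+hv)-A(x)\|\le2\omega(|v|),\qquad|u(x+hv)-u(x)-A(x)v|\le2|v|\,\omega(|v|).
\end{equation}

\subsection{A Modified Energy with Quartic Error}

In this subsection $C$ and the constants in $O(\cdot)$ are absolute. For a state $(x,p)$ we write
\[
s=|p|+|u(x)|,\qquad z^{2i}=A(x)^ip,\qquad z^{2i+1}=A(x)^iu(x)\qquad(i\ge0).
\]

\begin{lemma}\label{lem:H}
There exist an absolute constant $\eps_0\in(0,1/8]$ and universal real numbers $(a_j)_{j\ge1}$, with $a_1=1/2$ and $|a_j|\le C^j$, such that the following holds. Under Assumption \ref{as:smooth}, if $\eps\le\eps_0$, there is a function $\cH:\R^{2d}\to\R$ with these properties.
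\begin{enumerate}
\item[(i)] $|\cH-E|\le C\sqrt\eps\,E\le E/2$.
\item[(ii)] If $p^+=p-u(x)$ and $x^+=x+hp^+$, then $|\cH(x^+,p^+)-\cH(x,p)|\le C\mu(s)$.
\item[(iii)] If $|p-w|\le|p|$, then
\[
\cH(x,p-w)-\cH(x,p)=-w\cdot p+\frac{|w|^2}2+\sum_{j\ge1}a_j\,w\cdot z^j+O\Big(\eps|w|^2+|w|\sqrt{\eps\mu(s)}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We interpolate the undamped scheme near $(x,p)$ by an entire function, up to an error of order $s^3$, and evaluate a conserved quantity on this interpolant.

\emph{Step 1: a linear problem.} For $\sigma\in\{1/2,1\}$, let $\mathcal X_\sigma$ be the Banach space of power series $y(t)$ with coefficients in $\R^d$ and finite norm
\[
\|y\|_\sigma=\sup_{j\ge0}\sigma^{-j}|y^{(j)}(0)|.
\]
On this space, differentiation $\partial$ has norm at most $1$, and translation by $t$ has norm at most $\rme^{|t|}$. Moreover $\|y\|_1\le\|y\|_{1/2}$, and Leibniz's rule gives $\|T[y,z]\|_1\le\|T\|\,\|y\|_{1/2}\|z\|_{1/2}$. Put
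\[
\delta^2y(t)=y(t+1)-2y(t)+y(t-1),\qquad\cL_Ay=\big(\delta^2y+Ay,\ y(0),\ y(0)-y(-1)\big).
\]
We have $\delta^2=S\partial^2$, where $S=\sum_{j\ge1}2\partial^{2j-2}/(2j)!$ satisfies $\|S-I\|\le2\cosh1-3<1$. The first component of $\cL_0y$ thus determines $\ddot y$, and the other two then determine $y(0)$ and $\dot y(0)$. So $\cL_0:\mathcal X_\sigma\to\mathcal X_\sigma\times\R^d\times\R^d$ has an inverse of norm at most $C$. By a Neumann series, the same is true of $\cL_A$ when $\|A\|\le\eps_0$ and $\eps_0$ is small.

We also need the quadratic form
\[
Q(y)=\int_{-1}^0\dot y(r)\cdot\big(y(r+1)-y(r)\big)\,dr-\frac12|y(0)-y(-1)|^2 .
\]
It is bounded on $\mathcal X_1$ and unchanged when a constant is added to $y$. Direct differentiation gives
\begin{equation}\label{eq:Qder}
\frac d{dt}Q\big(y(\cdot+t)\big)=\dot y(t)\cdot\delta^2y(t).
\end{equation}

\emph{Step 2: definition of $\cH$.} Evaluate $u,A,T$ at $x$. Let $s_0=\sqrt{\eps/k}$, and let $\chi$ be the continuous function equal to $1$ on $[0,1]$, affine on $[1,2]$ and zero on $[2,\infty)$. Set
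\[
y_1=\cL_A^{-1}(-u,0,p)\in\mathcal X_{1/2},\qquad y_2=\cL_A^{-1}\big(-\tfrac12T[y_1,y_1],0,0\big)\in\mathcal X_1,
\]
\[
y=y_1+\chi(s/s_0)\,y_2,\qquad\cH(x,p)=f(x)+Q(y).
\]
If $K=\infty$, we take $s_0=0$ and $y=y_1$.

We have $\|y_1\|_{1/2}\le Cs$ and $\|y_2\|_1\le C\sqrt{\eps k}\,s^2$. As functions of the momentum, $y_1$ is affine and $y_2$ is quadratic. On the ball of momenta of radius $|p|$, the function $y-y_1$ is therefore bounded in $\mathcal X_1$ by $Cs\,\omega(s)$ and has Lipschitz constant $C\omega(s)$. On the same ball,
\begin{equation}\label{eq:rem}
Q(y)-Q(y_1)\ \text{ is }O(\eps s^2)\text{ and has Lipschitz constant }Cs\,\omega(s)=C\sqrt{\eps\mu(s)}.
\end{equation}

\emph{Step 3: proof of (i) and (iii).} The operator $\cL_0$ acts in the same way on each coordinate. The Neumann series thus has the form $y_1(t)=\sum_{i\ge0}A^i(\phi_i(t)p+\psi_i(t)u)$, with universal scalar functions $\phi_i,\psi_i$ of norm at most $C^{i+1}$. Its first term is $tp-\frac12t(t+1)u$. Since $A$ is symmetric, substitution gives
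\[
Q(y_1)=\frac{|p|^2}2-\frac{p\cdot u}2+\frac{|u|^2}{12}+\sum_{i\ge1}\big(b_i\,p\cdot A^ip+b_i'\,p\cdot A^iu+b_i''\,u\cdot A^iu\big),
\]
with universal coefficients bounded by $C^i$. Together with \eqref{eq:rem}, this proves (iii), with $a_1=1/2$, $a_{2i}=-2b_i$ and $a_{2i+1}=-b_i'$. It also gives
\begin{equation}\label{eq:H0}
\cH=E-\tfrac12p\cdot u+\tfrac1{12}|u|^2+O(\eps s^2).
\end{equation}
As $|u|^2\le2\eps E$, this proves (i) after decreasing $\eps_0$.

\emph{Step 4: proof of (ii) for $s\ge s_0/3$.} A superscript $+$ marks quantities attached to $(x^+,p^+)$. We have $|p^+|\le s$, $|u^+-u|\le\eps s$ and $s^+\le3s$. By \eqref{eq:H0},
\[
\cH^+-\cH=f(x^+)-f(x)-\tfrac12p^+\cdot(u+u^+)+O(\eps s^2)=O(\eps s^2).
\]
This suffices, because $\eps s^2\le9\mu(s)$ in this range.

\emph{Step 5: proof of (ii) for $s<s_0/3$.} Now $\mu(s)=ks^4$ and $\sqrt{\eps k}\,s\le\eps$, and the cutoff equals one at both states. Let $P(v)=u\cdot v+\frac12v\cdot Av+\frac16T[v,v,v]$. Evaluating the equations for $y_1$ and $y_2$ at $t=0$ gives $y_1(1)=p^+$ and $y_2(1)=0$. On $[0,1]$,
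\[
\delta^2y+\nabla P(y)=T[y_1,y_2]+\tfrac12T[y_2,y_2]=O(ks^3).
\]
Multiply by $\dot y=O(s)$ and integrate over $[0,1]$ using \eqref{eq:Qder}. Since $f(x^+)-f(x)=P(p^+)+O(ks^4)$, we find
\begin{equation}\label{eq:shift}
f(x^+)+Q(\tilde y)=\cH(x,p)+O(ks^4),
\end{equation}
where $\tilde y=\tilde y_1+\tilde y_2$, with $\tilde y_1=y_1(\cdot+1)-p^+$ and $\tilde y_2=y_2(\cdot+1)$.

It remains to compare $\tilde y$ with $y^+$. Both $\tilde y_1-y_1^+$ and $\tilde y-y^+$ vanish at $t=0$ and $t=-1$. First,
\[
(\delta^2+A^+)(\tilde y_1-y_1^+)=(u^+-u-Ap^+)+(A^+-A)\tilde y_1 .
\]
By Step 1 and \eqref{eq:taylor}, $\|\tilde y_1-y_1^+\|_{1/2}\le C\sqrt{\eps k}\,s^2$. Second,
\begin{align*}
(\delta^2+A^+)(\tilde y-y^+)={}&\big(u^+-u-Ap^+-\tfrac12T[p^+,p^+]\big)+\big(A^+-A-T[p^+]\big)\tilde y_1\\
&+(A^+-A)\tilde y_2+\tfrac12\big(T^+[y_1^+,y_1^+]-T[\tilde y_1,\tilde y_1]\big).
\end{align*}
Each of the four terms is $O(ks^3)$ in $\mathcal X_1$. For the first two this is Taylor's formula. The third is bounded by $C\sqrt{\eps k}\,s\cdot\sqrt{\eps k}\,s^2$. For the fourth, use $\|T^+-T\|\le ks$, $\|T\|\le2\sqrt{\eps k}$ and the bound on $\tilde y_1-y_1^+$.

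Step 1 now gives $\|\tilde y-y^+\|_1\le Cks^3$. Both functions have norm $O(s)$, so $Q(\tilde y)-Q(y^+)=O(ks^4)$. With \eqref{eq:shift}, this proves (ii).
\end{proof}

One step of \eqref{eq:scheme} consists of the damping in (iii), followed by the undamped step in (ii) started from $(x_n,q_n)$. We write $\cH_n=\cH(x_n,p_n)$ and $s_n=|p_n|+h|g_n|$, and note that $s_n^2\le CE_n$.

\subsection{A Lower Bound on the Energy}

From now on, unless stated otherwise, $C$ may depend on $d,m,M,\Gamma$ and on $\alpha,\rho$ or $c$. A subscript indicates an additional dependence.

\begin{lemma}\label{lem:lower}
Consider either scheme with $\gamma\le\Gamma$, $h\le h_*$ and $\eps\le\eps_0$. Suppose that $E_n\le R$ for all $n$. For iKFAD, suppose also that $\alpha h\le1$ and $|\xi_n|\le R$ for all $n$. Then
\[
E_n\ge\frac1{C_R}\,\frac{E_0\,\rme^{-C_R\gamma t_n}}{1+E_0t_n}.
\]
\end{lemma}

\begin{proof}
Let $\zeta_n=|\xi_n|_1$ for iKFAD and $\zeta_n=0$ for CD. In both cases $|w|\le Ch(\gamma+\zeta+E)|p|$. Lemma \ref{lem:H} and \eqref{eq:mu} give
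\[
|\Delta\cH|\le C\big(|w|s+\mu(s)\big)\le Ch(\gamma+\zeta+E)E .
\]
From $x_n=x_{n+1}-hp_{n+1}$ we get $f(x_n)\le CE_{n+1}$. From $\beta_{n,i}\ge1/C_R$ we get $|p_n|\le C_R(|p_{n+1}|+h|g_n|)$. Hence $E_n\le C_RE_{n+1}$, and
\[
\log(\cH_n/\cH_{n+1})\le B\,h(\gamma+\zeta_n+E_n)
\]
for some $B\le C_R$. By \eqref{eq:xi}, $\Delta\zeta\le-\alpha h\zeta/2+ChE$. The quantity $V_n=\cH_n\exp(-2B\zeta_n/\alpha)$ is within a factor $C_R$ of $E_n$, and it satisfies $\log(V_n/V_{n+1})\le C_Rh(\gamma+V_n)$. The right-hand side is bounded, so
\[
1/V_{n+1}\le(1+C_Rh\gamma)/V_n+C_Rh .
\]
Iterating gives $1/V_n\le\rme^{C_R\gamma t_n}(1/V_0+C_Rt_n)$.
\end{proof}

\begin{remark}[Restarting]\label{rem:restart}
Suppose that Lemma \ref{lem:lower} applies with $R\le C_L$, that $t_{n_1}\le C_L$, and that $E_n\le C_LE_0$ for $n\le n_1$. By the lemma, $E_n$ is within a factor $C_L$ of $E_0$ for $n\le n_1$. It follows that $1+E_{n_1}(t_n-t_{n_1})$ is within a factor $C_L$ of $1+E_0t_n$ for $n\ge n_1$. Thus, if \eqref{eq:main} holds for the trajectory restarted at $n_1$, it holds for the whole trajectory with the same $\kappa,\kappa'$ and a larger constant $C$.
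\end{remark}

\section{iKFAD Convergence Analysis}\label{app:ikfad}

This section proves Theorem \ref{thm:ikfad}. We first show that the friction rarely lags behind the kinetic energy. We then prove the decay for step sizes that depend on the initial condition, and finally remove this dependence. Fix
\[
\tau=\frac m{768M},\qquad\Lambda=\frac{96\,d\alpha M}{m\tau}\ge\alpha .
\]
Since $h\le\theta M^{-1/2}$, any condition of the form $h\le1/C$ can be met by decreasing $\theta$. In particular we assume $\eps\le\eps_0$, $\Lambda h\le1/4$ and $hM\le\alpha/8$.

\subsection{Dynamical Properties of iKFAD}

Let $G=E+\frac\rho2|\xi|^2$. By \eqref{eq:ikfad}, $\rho|\xi_{n+1}|^2\le(1-\alpha h)\rho|\xi_n|^2+|p_n|^2-|q_n|^2$. Combining this with \eqref{eq:dE} gives
\begin{equation}\label{eq:dG}
\Delta G\le-\frac{h^2}4|g|^2-\frac{\alpha\rho h}2|\xi|^2+\eps|p|^2\le2\eps G .
\end{equation}
All entries of $\xi_n$ remain positive by \eqref{eq:xi}. We call step $n$ \emph{exceptional} if $\xi_{n+1,i}>\rme^{\Lambda h}\xi_{n,i}$ for some $i$, and \emph{regular} otherwise. Let $X_n=1$ at exceptional steps and $X_n=0$ at regular ones. Let $Y_n=1$ if $X_n=1$ or $G_n>1$, and $Y_n=0$ otherwise.

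\begin{lemma}\label{lem:count}
At a regular step,
\begin{equation}\label{eq:regular}
p_{n,i}^2\le4\Lambda\rho\,\xi_{n,i}(1+2h\xi_{n,i})\qquad(1\le i\le d).
\end{equation}
If $E_0\le L$ and $\xi_0\in[1/L,L]^d$, then for $\theta$ small enough, independently of $L$, and for all $n$,
\begin{equation}\label{eq:count}
\sum_{j<n}X_j\le\frac{2d\alpha}\Lambda n+\frac{C_L}h\le\frac\tau2n+\frac{C_L}h,\qquad
\sum_{j<n}Y_j\le\frac\tau2n+\frac{C_L}{h^2}.
\end{equation}
\end{lemma}

\begin{proof}
At a regular step, \eqref{eq:ikfad} gives
\[
(1-\rme^{-2h\xi_i})p_i^2/\rho\le(\rme^{4\Lambda h}-1)\xi_i^2\le8\Lambda h\xi_i^2 .
\]
Then \eqref{eq:regular} follows from $1-\rme^{-r}\ge r/(1+r)$.

By \eqref{eq:xi}, $\Delta\sum_i\log\xi_i\ge\Lambda hX_n-d\alpha h$. By \eqref{eq:dG}, $G_n\le G_0\rme^{2\eps n}$, so $\sum_i\log\xi_{n,i}\le C_L+d\eps n\le C_L+d\alpha hn$. Since $\sum_i\log\xi_{0,i}\ge-d\log L$, summation proves the bound on $\sum X_j$.

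At a regular step, \eqref{eq:regular} and Young's inequality give $2\eps|p|^2\le\frac14\alpha\rho h|\xi|^2+Ch^3$ for $h\le1/C$. Inserting this in \eqref{eq:dG} and using the PL inequality, we get
\[
\Delta G\le-\frac{h^2}4|g|^2-\frac{\alpha\rho h}4|\xi|^2-\eps|p|^2+Ch^3\le-\frac{mh^2}2G+Ch^3 .
\]
At an exceptional step we use $\Delta G\le2\eps G$. In both cases
\[
\Delta\log(1+G)\le\frac{\Delta G}{1+G}\le h^2\Big(-\frac m4Y_n+3MX_n+Ch\Big).
\]
Summation yields $\sum_{j<n}Y_j\le\frac{12M}m\sum_{j<n}X_j+Chn+C_L/h^2$. We conclude by the choice of $\Lambda$, taking $Ch\le\tau/4$.
\end{proof}

\subsection{Decay from Bounded Initial Conditions}

\begin{proposition}\label{prop:local}
For every $R\ge1$ there exist $\theta_R,\kappa_R>0$ with the following property. Suppose that $h\le\theta_Rh_*$, $G_0\le R$, and $\sum_{j<n}X_j\le\tau n+R/h$ for all $n$. Then
\[
E_n\le C_R\frac{E_0\,\rme^{-\kappa_R\gamma t_n}}{1+E_0t_n},\qquad|\xi_n|\le C_R\frac{\rme^{-\kappa_R\gamma t_n}}{1+t_n}.
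\]
\end{proposition}

\begin{proof}
We use the Lyapunov function
\[
W=\cH+\eta(\gamma+E)\,g\cdot p+h|\xi|_1E .
\]
The parameter $\eta\in(0,1]$ is chosen small in terms of $R$, and then $\theta_R$ is chosen small in terms of $R$ and $\eta$. Up to \eqref{eq:dW}, the constants $C$ and $C_R$ depend on neither choice.

We argue by induction, assuming $E_j\le8R$ for $j\le n$. By \eqref{eq:dE2} and \eqref{eq:xi}, $E_j\le16R$ and $|\xi_j|_1\le C_R$ for $j\le n+1$. At these indices we can therefore ensure that $E/2\le W\le2E$ and $h(\gamma+|\xi|_1)\le1$. We then have
\begin{equation}\label{eq:Dikfad}
D\ge\frac h2\sum_i(\gamma+\xi_i)p_i^2,\qquad|w|^2\le h(\gamma+|\xi|_1)D .
\end{equation}

We estimate the three parts of $W$ at each step up to $n$. Lemma \ref{lem:H}, \eqref{eq:mu} and \eqref{eq:Dikfad} give
\[
\Delta\cH\le-\frac D2+Ch|w|\sqrt E+C\mu(s)\le-\frac D4+Ch^3|\xi|_1E+C\theta_Rh(\gamma+E)E .
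\]
By \eqref{eq:dE2}, \eqref{eq:cross} and \eqref{eq:Dikfad},
\[
\Delta\big[(\gamma+E)\,g\cdot p\big]\le h(\gamma+E)\Big(2M|p|^2-\frac{|g|^2}4\Big)+C_RD+Ch^2E^2 .
\]
By \eqref{eq:dE2} and \eqref{eq:xi},
\[
\Delta\big(h|\xi|_1E\big)\le-\frac{\alpha h^2}4|\xi|_1E+Ch^2E^2 .
\]
The negative term in the last inequality absorbs $Ch^3|\xi|_1E$. The PL inequality gives $2M|p|^2-|g|^2/4\le3M|p|^2-mE/2$. Taking $C_R\eta\le1/8$ and $C\theta_R\le\eta m/8$, we arrive at
\begin{equation}\label{eq:dW}
\Delta W\le-\frac D8+\eta h(\gamma+E)\Big(3M|p|^2-\frac{3m}8E\Big).
\end{equation}

By \eqref{eq:Dikfad}, $D/8\ge\frac h{16}\gamma|p|^2+\frac h{16}\sum_i\xi_ip_i^2$. The first part absorbs $3M\eta h\gamma|p|^2$ for small $\eta$. At a regular step, \eqref{eq:regular} gives $\sum_i\xi_ip_i^2\ge|p|^4/(12d\Lambda\rho)$. We then write
\[
3ME|p|^2\le\frac m8E^2+\frac{18M^2}m|p|^4
\]
and absorb the quartic term in the second part, again for small $\eta$. At an exceptional step we only use $3ME|p|^2\le6ME^2$. With $\nu=\eta m/16$, we obtain for $j\le n$
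\begin{align*}
W_{j+1}-W_j&\le-\frac{\eta mh}4(\gamma+E_j)E_j+6M\eta hX_jE_j^2\\
&\le-\nu h\gamma W_j-\nu h\Big(1-\frac{X_j}{2\tau}\Big)W_j^2 .
\end{align*}
Put $\lambda=1+\nu h\gamma$. Since $W_{j+1}>0$ and $(1-r)^{-1}\ge1+r$ for $r<1$,
\[
\frac1{W_{j+1}}\ge\frac\lambda{W_j}+\frac{\nu h}2+\frac\nu{2\tau}\,h(\tau-X_j).
\]

By hypothesis, the partial sums of $h(\tau-X_j)$ are at least $-R$. The weights $\lambda^{-j-1}$ are nonincreasing and lie in $(0,1]$, so Abel summation gives $\sum_{j\le n}\lambda^{-j-1}h(\tau-X_j)\ge-R$. We take $\eta$ so small that $\nu R/(2\tau)\le1/(4R)$, which is at most $1/(2W_0)$. Multiplying the last display by $\lambda^{-j-1}$ and summing, we find
\[
\frac1{W_{n+1}}\ge\frac{\lambda^{n+1}}{2W_0}+\frac{\nu h}2\sum_{j=0}^n\lambda^j\ge\frac{\lambda^{n/2}}2\Big(\frac1{W_0}+\nu t_{n+1}\Big),
\]
where the second step uses the inequality of arithmetic and geometric means. In particular $E_{n+1}\le4W_0\le8R$, which closes the induction.

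The same inequality proves the bound on $E_n$ for any $\kappa_R\le\nu/4$, since $\lambda\ge\rme^{\nu h\gamma/2}$. We also require $\kappa_R\Gamma\le\alpha/2$. By \eqref{eq:xi},
\[
|\xi_n|_1\le\rme^{-\alpha t_n}|\xi_0|_1+\frac{2h}\rho\sum_{j<n}\rme^{-\alpha(t_n-t_j)}E_j .
\]
The bound on $\xi_n$ follows from $E_j\le C_R\rme^{-\kappa_R\gamma t_j}/(1+t_j)$ and $1+t_n\le(1+t_j)(1+t_n-t_j)$.
\end{proof}

\subsection{Global Convergence}

\begin{proof}[Proof of Theorem \ref{thm:ikfad}]
Choose $\theta$ small enough for Lemma \ref{lem:count} and for Proposition \ref{prop:local} with $R=1$. This choice does not involve $L$. In this proof $C_L$ may also depend on a lower bound for $h_*$. We claim that
\begin{equation}\label{eq:Y}
\sum_{j<n}Y_j\le\frac\tau2n+\frac{C_L}h\qquad(n\ge0).
\end{equation}
By \eqref{eq:count}, there is $R=R(L)\ge1$ such that $G_0\le R$ and $\sum_{j<n}X_j\le\tau n+R/h$ for all $n$. If $h\le\theta_Rh_*$, Proposition \ref{prop:local} shows that $G_n\le1$, and hence $Y_n=X_n$, once $t_n\ge C_L$. The first bound in \eqref{eq:count} then gives \eqref{eq:Y}. If $h>\theta_Rh_*$, then $1/h\le C_L$, and the second bound in \eqref{eq:count} gives \eqref{eq:Y}.

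The sum $\sum_{j<n}(Y_j-\tau)$ vanishes at $n=0$, and by \eqref{eq:Y} it is negative for $t_n>C_L$. It therefore attains its maximum at some $n_1$ with $t_{n_1}\le C_L$. By maximality,
\[
\sum_{n_1\le j<n}Y_j\le\tau(n-n_1)\qquad(n\ge n_1).
\]
Since $\tau<1$, taking $n=n_1+1$ shows that $Y_{n_1}=0$, so $G_{n_1}\le1$. As $X_j\le Y_j$, Proposition \ref{prop:local} applies with $R=1$ to the trajectory restarted at $n_1$. Together with Lemma \ref{lem:lower}, it proves all the assertions of the theorem for that trajectory, with constants independent of $L$.

For $n\le n_1$ we have $\eps n\le\alpha t_{n_1}\le C_L$. Thus \eqref{eq:dE2} and \eqref{eq:dG} give $E_n\le C_LE_0$ and $G_n\le C_L$. Remark \ref{rem:restart} extends \eqref{eq:main} to the whole trajectory. The bound on $\xi_n$ extends as well, since $|\xi_n|\le C_L$ and $t_n\le C_L$ for $n\le n_1$.
\end{proof}

\begin{remark}\label{rem:zero}
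For fixed $\gamma>0$, exponential convergence holds for all $\xi_0\in[0,L]^d$ and $h\le\min\{\gamma/(8M),1/\gamma\}$, with constants depending on $\gamma$ and $L$. Indeed, $D\ge\gamma h|p|^2/2\ge4\eps|p|^2$, so \eqref{eq:dE} gives $\Delta E\le-D/4$, and $\xi$ is bounded by \eqref{eq:xi}. By \eqref{eq:cross}, $\Delta(E+\eta\,g\cdot p)\le-D/8-\eta h|g|^2/4$ for small $\eta$. The PL inequality then gives exponential decay of $E_n$, and \eqref{eq:xi} gives that of $\xi_n$.
\end{remark}

\section{CD Convergence Analysis}\label{app:cd}

\subsection{The Energy Inequality}\label{app:cd-energy}

We prove \eqref{eq:cd-energy} and the convergence of $p_n$ and $g_n$. In this subsection all constants are absolute. Let $\theta_0=\sigma^9$, where $\sigma\in(0,1/4]$ is a small absolute constant fixed at the end. Thus $\eps\le\sigma^{18}$.

\paragraph{The dissipation controls the error.}
We have $w_{n,i}=\psi(p_{n,i})$, where
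\[
\psi(r)=r\big(1-\rme^{-\gamma h}(1+2chr^2)^{-1/2}\big)
\]
is odd and nondecreasing. Consequently,
\begin{equation}\label{eq:mono}
|\psi(r)r'|\le r\psi(r)+r'\psi(r')\qquad(r,r'\in\R).
\end{equation}
On the one hand, $D\ge(1-\rme^{-\gamma h})|p|^2$. On the other hand, $1-\beta_i\ge(1-\beta_i^2)/2$ and the Cauchy--Schwarz inequality give
\[
D\ge\sum_i\frac{chp_i^4}{1+2chp_i^2}\ge\frac{ch|p|^4}{d+2ch|p|^2}.
\]
Hence
\begin{equation}\label{eq:Dcd}
D\ge\tfrac13\min\big\{|p|^2,\ \max\{\gamma h|p|^2,\ ch|p|^4/d\}\big\},
\end{equation}
and \eqref{eq:mu} shows that $\mu(|p_n|)\le3\theta_0D_n$.

Fix $N\ge1$ and put
\[
\cD=\sum_{n<N}D_n,\qquad\bar E_N=\max_{n\le N}E_n,\qquad R^2=\cD+\bar E_N .
\]
Since $s_n\le2|p_n|+|p_{n+1}|$ and $D_N\le2\bar E_N$,
\begin{equation}\label{eq:summu}
\sum_{n<N}\mu(s_n)\le C\theta_0R^2 .
\end{equation}
Write $u_n=u(x_n)$ and $A_n=A(x_n)$, and let $z^j_n$ be the vectors of Lemma \ref{lem:H} at $(x_n,p_n)$. We extend the sequences $w$ and $z^j$ by zero outside $0\le n<N$ and regard them as elements of $\ell^2(\mathbb Z;\R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Note that $\|w\|\le R$ and $|z_n^j|\le C\eps^{j/2}R$. Summing the estimates of Lemma \ref{lem:H} and using \eqref{eq:summu}, we get
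\begin{equation}\label{eq:sumH}
E_N+\frac\cD2\le E_0+\sum_{j\ge1}a_j\langle w,z^j\rangle+C\theta_0R^2 .
\end{equation}
We will show that the sum is at most $C\sqrt\sigma R^2$.

\paragraph{Each $z^{j+1}$ is nearly a difference of $z^j$.}
Define $(\partial_jz)_n=z_n-z_{n+1}$ for even $j$ and $(\partial_jz)_n=z_n-z_{n-1}$ for odd $j$. Let $e^j=z^{j+1}-\partial_jz^j$. Since $p_{n+1}=p_n-w_n-u_n$,
\begin{equation}\label{eq:e0}
e^0=-w+p_0\mathbf 1_{\{-1\}}-p_N\mathbf 1_{\{N-1\}} .
\end{equation}
More generally,
\begin{align*}
e_n^{2i}&=-A_n^iw_n+(A_{n+1}^i-A_n^i)p_{n+1}&&(0\le n\le N-2),\\
e_n^{2i+1}&=A_n^i(A_np_n-u_n+u_{n-1})+(A_{n-1}^i-A_n^i)u_{n-1}&&(1\le n\le N-1).
\end{align*}
Each $e^j$ has at most two further nonzero entries, and these are bounded by $C\eps^{j/2}R$. By \eqref{eq:taylor} and $|p_{n+1}|\le s_n$,
\[
\|A_{n+1}^i-A_n^i\|\le2i\eps^{i-1}\omega(s_n),\qquad|A_np_n-u_n+u_{n-1}|\le2\sqrt{\eps\mu(s_{n-1})}.
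\]
With \eqref{eq:summu}, we obtain $\|e^1\|\le C\sqrt\eps R$, and $\|e^{2i}\|+\|e^{2i+1}\|\le Ci\eps^{i-1/2}R$ for $i\ge1$. In all cases,
\begin{equation}\label{eq:ej}
\|e^j\|\le Cj\eps^{j/6}R\le C\sigma^{2j}R\qquad(j\ge1).
\end{equation}

\paragraph{Frequency decomposition.}
Fix a smooth even function $\phi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\Pi$ be the convolution operator on $\ell^2(\mathbb Z;\R^d)$ with symbol $\phi(\vartheta/\sigma)$, $\vartheta\in[-\pi,\pi]$. The symbol of $\partial_j$ has modulus $2|\sin(\vartheta/2)|$. This is at most $2\sigma$ for $|\vartheta|\le2\sigma$, and at least $\sigma/2$ for $|\vartheta|\ge\sigma$.

At high frequencies, we therefore have
\[
\|(I-\Pi)z^j\|\le\frac2\sigma\big(\|(I-\Pi)z^{j+1}\|+\|e^j\|\big).
\]
We iterate this inequality. Since $(2/\sigma)^i\|z^i\|\to0$ as $i\to\infty$, \eqref{eq:ej} gives, for $j\ge1$,
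\[
\|(I-\Pi)z^j\|\le\sum_{i\ge j}(2/\sigma)^{i-j+1}\|e^i\|\le C\sigma^{2j-1}R .
\]
At low frequencies, we apply $\Pi$ to the identity
\[
z^j=\partial_{j-1}\cdots\partial_0z^0+\sum_{i=0}^{j-1}\partial_{j-1}\cdots\partial_{i+1}e^i,
\]
where an empty product is the identity. The terms with $i\ge1$ contribute at most $\sum_{1\le i<j}(2\sigma)^{j-1-i}\|e^i\|\le C(2\sigma)^jR$. Altogether, for $j\ge1$,
\begin{equation}\label{eq:split}
z^j=\Pi\partial_{j-1}\cdots\partial_0z^0+\Pi\partial_{j-1}\cdots\partial_1e^0+r^j,\qquad\|r^j\|\le C(2\sigma)^jR .
\end{equation}

\paragraph{Pairing with $w$.}
The kernel of $\Pi$ is $n\mapsto\sigma\check\phi(\sigma n)$, where the inverse Fourier transform $\check\phi$ is a Schwartz function. This kernel has $\ell^1$ norm at most $C$ and $\ell^2$ norm at most $C\sqrt\sigma$, and its first difference has $\ell^1$ norm at most $C\sigma$. The same bounds hold for the operator $\tilde\Pi$ with symbol $\phi(\vartheta/(2\sigma))$. Since $\Pi=\Pi\tilde\Pi^j$, the kernel of $\Pi\partial_{j-1}\cdots\partial_0$ has $\ell^1$ norm at most $(C\sigma)^j$.

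By \eqref{eq:mono}, the inner product of $w$ with any translate of $z^0$ is at most $2\cD$ in absolute value. Hence
\[
|\langle w,\Pi\partial_{j-1}\cdots\partial_0z^0\rangle|\le2(C\sigma)^j\cD .
\]
For $j\ge2$, the second term in \eqref{eq:split} has norm at most $C(2\sigma)^{j-1}R$. For $j=1$ it is not small, but its main part has a favorable sign. Indeed, $\Pi$ is positive semidefinite, so \eqref{eq:e0} gives
\[
\langle w,\Pi e^0\rangle\le-\langle w,\Pi w\rangle+C\sqrt\sigma\,\|w\|\,(|p_0|+|p_N|)\le C\sqrt\sigma R^2 .
\]
Since $a_1>0$ and $|a_j|\le C^j$, we conclude that $\sum_{j\ge1}a_j\langle w,z^j\rangle\le C\sqrt\sigma R^2$ for small $\sigma$.

We now fix $\sigma$ so small that \eqref{eq:sumH} yields $E_N+\cD/2\le E_0+R^2/4$, that is,
\[
E_N+\frac14\sum_{n<N}D_n\le E_0+\frac14\bar E_N\qquad(N\ge1).
\]
Taking a maximum gives $\bar E_N\le4E_0/3$, and then $\sum_nD_n\le16E_0/3$. This proves \eqref{eq:cd-energy}. By \eqref{eq:Dcd}, $p_n\to0$, and so $hg_n=q_n-p_{n+1}\to0$.

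\subsection{Convergence Rates}\label{app:cd-rates}

Let $\gamma\le\Gamma$ and $E_0\le L$. Suppose that $E_n\le B$ for all $n\ge n_0$, where $0<B\le2L$. Applying \eqref{eq:cd-energy} from step $n_0$ gives $\sum_{n\ge n_0}D_n\le6B$. By \eqref{eq:Dcd}, $h(\gamma|p|^2+|p|^4)\le C_LD$, and by \eqref{eq:cd}, $|w|\le C_Lh|p|$. We sum over the window $n_0\le n<n_0+N$. The Cauchy--Schwarz inequality and \eqref{eq:cross} give
\begin{equation}\label{eq:window}
\sum h|p_n|^2\le C_L\min\Big\{\frac B\gamma,\sqrt{Bt_N}\Big\},\qquad\sum h|g_n|^2\le C_L\Big(B+\sum h|p_n|^2\Big),
\end{equation}
with the convention $1/0=\infty$. The PL inequality has not been used. Taking $n_0=0$ and $B=2L$ proves \eqref{eq:cd-grad} and completes the proof of Theorem \ref{thm:cd}.

\begin{proof}[Proof of Theorem \ref{thm:cd-pl}]
The PL inequality gives $E\le|g|^2/(2m)+|p|^2/2$. By \eqref{eq:cd-energy}, the energy after the window is at most twice its average over the window. Thus \eqref{eq:window} implies
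\[
\sup_{n\ge n_0+N}E_n\le C_LB\Big(\frac1{t_N}+\min\Big\{\frac1{\gamma t_N},\frac1{\sqrt{Bt_N}}\Big\}\Big).
\]
Since $h$, $\gamma$ and $B$ are bounded, the right-hand side is at most $B/2$ for some $N$ with $t_N\le C_L/(\gamma+B)$. Starting from $B=2E_0$ and repeating $j$ times, we find that $E_n\le2^{1-j}E_0$ once $t_n\ge C_L\min\{j/\gamma,2^j/E_0\}$. Hence, for some $\kappa_L>0$,
\[
E_n\le\frac{C_LE_0}{1+E_0t_n}\qquad\text{and}\qquad E_n\le C_LE_0\,\rme^{-\kappa_L\gamma t_n}.
\]
We use the first bound up to step $\lfloor n/2\rfloor$, and the second, with $2L$ in place of $L$, from there to step $n$. This gives the upper bound in \eqref{eq:main}, and Lemma \ref{lem:lower} gives the lower bound, so far with exponents depending on $L$.

In particular $E_{n_1}\le1$ for some $n_1$ with $t_{n_1}\le C_L$. We apply the case $L=1$ from step $n_1$ and use Remark \ref{rem:restart}. This makes $\kappa$ and $\kappa'$ independent of $L$.
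\end{proof}

\section{Construction of Periodic Orbits}\label{app:cycles}

We start from a periodic orbit of the undamped scheme on a quadratic, and perturb the gradient at each point of the orbit so that it cancels the damping. For iKFAD, recall that $c=1/(\alpha\rho)$.

\begin{lemma}\label{lem:cycle}
Consider either scheme. Let $d\ge2$, $N\ge3$, $r>0$ and $\lambda=4h^{-2}\sin^2(\pi/N)$. There is $V\in C^\infty(\R^d)$, supported in $\{r/2\le\sqrt\lambda\,|x|\le3r/2\}$, such that
\begin{equation}\label{eq:V}
\|\nabla^jV\|_\infty\le C\Big(\gamma+\frac{cr^2}d\Big)\,r\,(hr)^{1-j}\qquad(0\le j\le4)
\end{equation}
with $C$ absolute, and such that the scheme for $f(x)=\lambda|x|^2/2+V(x)$ has an orbit of period $N$ with $\sqrt\lambda\,|x_n|=|p_n|=r$. For iKFAD, $0<\xi_{n,i}\le3cr^2/d$ on this orbit.
\end{lemma}

\begin{proof}
Let $v_1$ and $v_2$ be the normalized indicator vectors of the first $\lfloor d/2\rfloor$ coordinates and of the remaining ones. Their nonzero entries are at most $\sqrt{3/d}$. Put
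\[
x_n=\frac r{\sqrt\lambda}\Big(\cos\Big(\frac{2\pi n}N+\vartheta\Big)v_1+\sin\Big(\frac{2\pi n}N+\vartheta\Big)v_2\Big),\qquad p_n=\frac{x_n-x_{n-1}}h,
\]
with $\vartheta$ chosen so that no $p_{n,i}$ vanishes. Then $|p_n|=r$, $p_{n,i}^2\le3r^2/d$ and $p_{n+1}=p_n-h\lambda x_n$. Distinct vertices of this polygon are at distance at least $hr$.

For iKFAD we need a periodic friction. With $p_{n,i}$ fixed, the map $\xi_{n,i}\mapsto\xi_{n+1,i}$ in \eqref{eq:ikfad} is continuous and increasing. It exceeds the identity on some interval $(0,a]$, because $p_{n,i}\ne0$. By \eqref{eq:xi}, it sends $b=3cr^2/d$ to at most $\rme^{-\alpha h}(1+\alpha h)b\le b$. For small $a>0$, the composition over one period therefore maps $[a,b]$ into itself and has a fixed point. This defines an $N$-periodic sequence $\xi_{n,i}\in[a,b]$.

For either scheme, $w_n=p_n-\beta_n\star p_n$ is now $N$-periodic, and $|w_n|\le hr(\gamma+3cr^2/d)$. Fix a smooth function $\phi:\R\to[0,1]$, equal to $1$ near $0$ and vanishing on $[1/16,\infty)$, and set
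\[
V(x)=-\sum_{n=0}^{N-1}\frac{w_n}h\cdot(x-x_n)\ \phi\Big(\frac{|x-x_n|^2}{h^2r^2}\Big).
\]
The summands are supported in disjoint balls of radius $hr/4\le|x_n|/2$. This gives the support property and, by scaling, \eqref{eq:V}. Finally, $\nabla f(x_n)=\lambda x_n-w_n/h$, so $\beta_n\star p_n-h\nabla f(x_n)=p_n-h\lambda x_n=p_{n+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
We take $\Theta\ge\sqrt5$. If $K=\infty$, we replace it by a finite value with $(c/(dK))^{1/3}\le h/\Theta$, which preserves the inequality $h\ge\Theta h_*$.

Suppose first that $h^2M\ge5$. Take $f(x)=M|x|^2/2$, $p_0=0$ and $x_{0,1}\ne0$, and set $x_{-1}=x_0$. Then
\[
x_{n+1,1}=(1+\beta_{n,1}-h^2M)x_{n,1}-\beta_{n,1}x_{n-1,1},
\]
so $|x_{n+1,1}|\ge3|x_{n,1}|-|x_{n-1,1}|$. By induction, $|x_{n+1,1}|\ge2|x_{n,1}|$, and the iterates diverge.

Suppose now that $h^2M<5$. Then $h_*<M^{-1/2}$, so $\gamma\le Mh/\Theta$ and $c/(dK)\le h^3/\Theta^3$. Let $N\ge2$ be the smallest integer for which $\lambda=4h^{-2}\sin^2(\pi/N)\le M/2$. Then $N\ge4$, and the concavity of the sine gives $\lambda\ge(3/4)^2M/2\ge M/4$. We apply Lemma \ref{lem:cycle} with $r^2=M/(Kh^2)$. Since $\gamma+cr^2/d\le2Mh/\Theta$, \eqref{eq:V} gives
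\[
\|\nabla^2V\|_\infty\le2CM/\Theta,\qquad\|\nabla^4V\|_\infty\le2CK/\Theta .
\]
For $\Theta\ge16C$, the function $f$ satisfies Assumption \ref{as:smooth} and $\nabla^2f\ge M/8$. Its only critical point is the origin, which the periodic orbit avoids.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
For $h=2\sin(\pi/N)$ we have $\lambda=1$ in Lemma \ref{lem:cycle}. Since $\gamma=0$, the lemma gives a perturbation $V_{N,r}$ with $\|\nabla^jV_{N,r}\|_\infty\le C_Nr^{4-j}$ for $0\le j\le4$. For $0<a<1$, the $a$-H\"older seminorm of $\nabla^3V_{N,r}$ is therefore at most $2C_Nr^{1-a}$.

Let $(N_l)_{l\ge1}$ be a sequence of integers $N_l\ge3$ in which each such integer occurs infinitely often. Choose $r_l\in(0,1]$ with $r_{l+1}\le r_l/4$ and $C_{N_l}r_l^{1/l}\le2^{-l-1}$, and put
\[
f(x)=\frac{|x|^2}2+\sum_{l\ge1}V_{N_l,r_l}(x).
\]
The series converges in $C^3$, and $\|\nabla^2f-I\|\le1/2$. For each $a<1$ the H\"older seminorms are summable, since $r_l^{1-a}\le r_l^{1/l}$ for large $l$. The supports of the summands are disjoint, so the $l$-th orbit remains an orbit for $f$ at step size $2\sin(\pi/N_l)$. As $r_l\to0$, these orbits accumulate at the equilibrium for each value of $N$.
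\end{proof}

\end{document}
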